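\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[A Sharp Converse to Information Decay]{A Sharp, Dimension-Free Converse to Information Decay Under Quantum Markov Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
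How much of the relative entropy $D(\rho\|\sigma)$ must survive Markovian noise? For every finite-dimensional quantum Markov semigroup and every faithful or stationary $\sigma$, we show that the surviving fraction is at least $1-h_2((1-e^{-2s})/2)$. Here $h_2$ is the binary entropy in bits, and $s$ is the time integral of a jump rate measured relative to the evolving $\sigma$. Bit flip noise attains the bound for every $s$. The result strengthens all three parts of the decay converse of LaRacuente and Smith, removing its commutativity and classicality assumptions. For decay to equilibrium under unital or KMS-symmetric noise, the rate is at most twice the diamond norm of the generator, in any dimension. We also show that for general semigroups no converse can depend on that norm and the time alone.
\end{abstract}

\maketitle

\section{Introduction}

Noise drives a quantum system toward equilibrium, and the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ is a standard measure of how much information is left along the way. Upper bounds on what is left are well developed. Under GNS detailed balance, relative entropy to equilibrium decays exponentially, even in the presence of an auxiliary system \cite{GR}. The rate is controlled by the spectral gap up to the logarithm of a Pimsner--Popa index \cite{GJLL}, and a similar estimate has recently been found without detailed balance \cite{GG}.

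Lower bounds are more delicate. LaRacuente and Smith \cite{LS} showed that arbitrarily weak dephasing can remove almost all of the mutual information of a suitable state. Belzig, Gao, Smith and Wu \cite{BGSW} then proved that no non-unitary channel from a system to itself keeps a fixed positive fraction of the relative entropy of all pairs of states; see \cite{IWBS} for other divergences and for positive results on restricted sets of states. A multiplicative lower bound must therefore use some information about the states.

The decay converse of \cite[Theorem 1.1]{LS} gives three such bounds. The first concerns relative entropy to equilibrium. Its time variable is multiplied by the index, which for many-body systems is typically exponential in the number of sites, and it allows a loss of order $\sqrt{t\ln(1/t)}$ at short times. The second concerns commuting states that have the same equilibrium and commute with it. The third concerns classical mutual information. The proofs pass through a comparison with noise that simply replaces the state by its equilibrium. For such noise Gao and Zhao obtained the dimension-free estimate
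\begin{equation}\label{eq:gaozhao}
D(\theta\rho+(1-\theta)\sigma\|\sigma)\geq\big(\theta+(1-\theta)\ln(1-\theta)\big)D(\rho\|\sigma),\qquad 0<\theta<1,
\end{equation}
as recorded in \cite[Lemma 2.4]{GG}. Inserting \eqref{eq:gaozhao} into the comparison improves the short-time order, but the index remains in the time scale.

In this paper we prove a single inequality that covers all three situations for fully quantum states, contains no index, and is attained at every time. As in \cite{LS}, we write $I[A:B](\rho)$ for mutual information and $\Phi^t=\exp(-t\L)$ for a quantum Markov semigroup. We fix a Lindblad form
\begin{equation}\label{eq:lindblad}
\begin{gathered}
-\L(\rho)=-i[H,\rho]+\J(\rho)-\tfrac12(\Gamma\rho+\rho\Gamma),\\
\J(\rho)=\sum_jL_j\rho L_j^\dagger,\qquad \Gamma=\sum_jL_j^\dagger L_j .
\end{gathered}
\end{equation}
Let $q:=\|\Gamma\|_\infty$, and define the \emph{jump rate relative to} a density $\sigma$ by
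\[
Q(\sigma):=\inf\{Q\geq q\;:\;\J(\sigma)\leq Q\sigma\}.
\]
This number bounds both the rate of jumps out of any state and the rate at which jumps feed each part of $\sigma$. For faithful $\sigma$, put
\[
s(\sigma,t):=\int_0^tQ(\Phi^r(\sigma))\,dr .
\]
For singular $\sigma$, put $s(\sigma,t):=s(\hat\sigma,t)$, where $\hat\sigma$ is obtained by raising the zero eigenvalues of $\sigma$ to its smallest non-zero eigenvalue and normalizing. Finally, with $h_2$ the binary entropy in bits, let
\[
g(s):=1-h_2\Big(\frac{1-e^{-2s}}{2}\Big).
\]
The function $g$ is decreasing and satisfies $g(s)\geq e^{-4s}/(2\ln2)$. As $s\to0$, $1-g(s)\sim s\log_2(1/s)$.

\begin{theorem}[Sharp Decay Converse]\label{thm:main}
Let $A$ and $B$ be finite-dimensional quantum systems. Let $\Phi^t=\exp(-t\L)$ be a quantum Markov semigroup on $B$ with fixed point projection $\E$, and extend all maps to $A\otimes B$ by the identity on $A$. The following hold for every $t\geq0$.
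\begin{enumerate}
\item The rate $Q_*:=Q(\E(\id^B/|B|))$ is finite, and for every density $\rho$ on $A\otimes B$,
\[ D(\Phi^t(\rho)\|\E(\rho))\geq g(Q_*t)\,D(\rho\|\E(\rho)). \]
If the semigroup is unital or KMS-symmetric and the $L_j$ are chosen traceless, then $Q_*=q\leq2\|\L\|_\Diamond$.
\item For all densities $\rho,\sigma$ on $A\otimes B$ with $D(\rho\|\sigma)<\infty$,
\[ D(\Phi^t(\rho)\|\Phi^t(\sigma))\geq g\big(s(\sigma,t)\big)\,D(\rho\|\sigma). \]
\item For every density $\rho$ on $A\otimes B$,
\[ I[A:B](\Phi^t(\rho))\geq g\big(s(\rho^B,t)\big)\,I[A:B](\rho). \]
\end{enumerate}
If $\lambda$ is the smallest non-zero eigenvalue of $\sigma$, then
\begin{equation}\label{eq:sbound}
s(\sigma,t)\leq\big(\lambda^{-1}+\dim\ker\sigma\big)(e^{qt}-1).
\end{equation}
In none of the three parts can the universal function $g$ be increased at any point.
\end{theorem}

All three parts come from Theorem \ref{thm:general}, and are deduced in Subsections \ref{subsec:cmlsi} and \ref{subsec:moving}. Optimality is shown in Example \ref{exam:flip}. The factor in part (3) does not depend on $A$ or on $\rho^A$. Finiteness is needed in part (2), since noise can make an infinite relative entropy finite.

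One might hope that the norm of the generator controls part (1) for every semigroup. This is true for classical Markov chains, reversible or not, where $Q_*$ is the largest exit rate. Our second result shows that it fails for quantum semigroups.

\begin{theorem}\label{thm:fragile}
Let $t>0$ and $\eta>0$, and let $A$ be a qubit. There is a quantum Markov semigroup on a finite-dimensional system $B$, with $q=1$, $\|\L\|_\Diamond\leq3$ and a unique stationary density, which is faithful, and there is a density $\rho$ on $A\otimes B$ with $\E(\rho)=\rho^A\otimes\rho^B\neq\rho$, such that
\[
\frac{D(\Phi^t(\rho)\|\E(\rho))}{D(\rho\|\E(\rho))}=\frac{I[A:B](\Phi^t(\rho))}{I[A:B](\rho)}<\eta .
\]
\end{theorem}

The proof is in Subsection \ref{subsec:fragile}. As an application of Theorem \ref{thm:main}, Corollary \ref{cor:gns} shows that under GNS detailed balance the fastest possible entropy decay is governed by the largest eigenvalue of $\L$, up to universal constants.

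\section{Background}

All systems are finite-dimensional. A \emph{test} is an operator $T$ with $0\leq T\leq\id$. We write $\Psi^\dagger$ for the adjoint of a map $\Psi$ with respect to the trace, and $X_+$ for the positive part of $X$. Let
\[
\varphi(a):=a\ln a-a+1\quad(a>0),\qquad\varphi(0):=1 .
\]
We use Frenkel's integral formula in the form given by Hirche and Tomamichel.

\begin{theorem}[Theorem 6 from \cite{Frenkel}, Corollary 2.3 from \cite{HT}]\label{thm:frenkel}
For densities $\rho$ and $\sigma$,
\[
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .
\]
\end{theorem}

Suppose that $D(\rho\|\sigma)<\infty$, so that $\rho\leq C\sigma$ for some $C\geq1$. For $x\in[0,1]$, define the \emph{testing advantage}
\[
u_{\rho,\sigma}(x):=\max\{\tr T(\rho-\sigma)\;:\;T\text{ a test},\ \tr T\sigma=x\}.
\]
The function $x+u_{\rho,\sigma}(x)$ is the quantum Lorenz curve of \cite{BG}. By Theorem \ref{thm:frenkel}, a quantum pair has the same relative entropy as a classical pair with the same Lorenz curve. This consequence is known, see \cite[Section 6]{LHC} and \cite[Section 6]{Schmitt}. We include a proof of the form we need.

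\begin{prop}\label{prop:profile}
If $\rho\leq C\sigma$, there is a non-increasing $f:(0,1)\to[0,C]$ with $\int_0^1f=1$ such that
\[
x+u_{\rho,\sigma}(x)=\int_0^xf,\qquad D(\rho\|\sigma)=\int_0^1\varphi(f).
\]
\end{prop}

\begin{proof}
The function $\beta(x)=x+u_{\rho,\sigma}(x)$ is concave because tests form a convex set, and $x\leq\beta(x)\leq\min\{Cx,1\}$. Hence it is the integral of a function $f$ as stated. For $\gamma>0$,
\[
\tr(\rho-\gamma\sigma)_+=\max_x\big(\beta(x)-\gamma x\big)=\int_0^1(f-\gamma)_+ .
\]
Since $\tr(\sigma-\gamma\rho)_+=\gamma\tr(\rho-\sigma/\gamma)_++1-\gamma$, we also have $\tr(\sigma-\gamma\rho)_+=\int_0^1(1-\gamma f)_+$. Now apply Theorem \ref{thm:frenkel} and the scalar identity
\[
\int_1^\infty\Big(\frac{(a-\gamma)_+}{\gamma}+\frac{(1-\gamma a)_+}{\gamma^2}\Big)d\gamma=\varphi(a).\qedhere
\]
\end{proof}

We call $f$ the \emph{profile} of $(\rho,\sigma)$. As $u_{\rho,\sigma}$ is $C$-Lipschitz, every test $T$ and every $x\in[0,1]$ satisfy
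\begin{equation}\label{eq:lipschitz}
u_{\rho,\sigma}(x)\geq\tr T(\rho-\sigma)-C\,|\tr T\sigma-x| .
\end{equation}
Next, let $\Psi$ be positive and trace-preserving with $\Psi(\sigma)=\sigma$, and let $T$ be a test with $\tr T\sigma=x$. Then $\id-\Psi^\dagger(T)$ is a test whose expectation in $\sigma$ is $1-x$. Therefore
\begin{equation}\label{eq:reflect}
\tr T\,\Psi(\rho-\sigma)\geq-u_{\rho,\sigma}(1-x).
\end{equation}

We also use the Hardy--Littlewood--P\'olya inequality \cite{MOA}. Let $f,\hat f$ be bounded, non-negative and non-increasing on $(0,1)$. If $\int_0^xf\leq\int_0^x\hat f$ for all $x$, with equality at $x=1$, then $\int_0^1\varphi(f)\leq\int_0^1\varphi(\hat f)$.

Lastly, for a faithful density $\omega$ with eigenvalues $\omega_i$ and a traceless Hermitian $X$ written in an eigenbasis of $\omega$, we have the standard expansion
\begin{equation}\label{eq:second}
D(\omega+\zeta X\|\omega)=\frac{\zeta^2}{2}\sum_{i,j}|X_{ij}|^2\,\frac{\ln\omega_i-\ln\omega_j}{\omega_i-\omega_j}+O(\zeta^3).
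\end{equation}
The quotient is read as $1/\omega_i$ when $\omega_i=\omega_j$.

\subsection{Semigroups}
The generators of quantum Markov semigroups are exactly the maps of the form \eqref{eq:lindblad} \cite{GKS,Lindblad}. Adding a scalar to $L_j$ can be compensated by changing $H$, so the $L_j$ may always be chosen traceless. With $G:=-iH-\Gamma/2$ we have $-\L(\rho)=\J(\rho)+G\rho+\rho G^\dagger$. For any density $\omega$ it follows that
\begin{equation}\label{eq:nojump}
\frac{d}{dr}\Big(e^{-rG}\Phi^r(\omega)e^{-rG^\dagger}\Big)=e^{-rG}\J(\Phi^r(\omega))e^{-rG^\dagger}\geq0 .
\end{equation}

The fixed point projection is $\E=\lim_{T\to\infty}T^{-1}\int_0^T\Phi^t\,dt$. It agrees with $\lim_{t\to\infty}\Phi^t$ whenever that limit exists. We say that a stationary density on $B$ has \emph{maximal support} if its support contains that of every stationary density. The density $\E(\id/|B|)$ has maximal support, because $\sigma=\E(\sigma)\leq\E(\id)$ for stationary $\sigma$.

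The semigroup is \emph{KMS-symmetric} if there is a faithful density $\sigma$ with $\L(\sigma^{1/2}X\sigma^{1/2})=\sigma^{1/2}\L^\dagger(X)\sigma^{1/2}$ for all $X$. Such a $\sigma$ is stationary. The semigroup has \emph{GNS detailed balance} if $\L^\dagger$ is self-adjoint for the inner product $\tr(\sigma X^\dagger Y)$ for some faithful $\sigma$. In that case it is KMS-symmetric, and it has a Lindblad form in which $H=0$, each $L_j$ is traceless, and $\sigma L_j\sigma^{-1}$ is a positive multiple of $L_j$ \cite[Section 2 and Theorem 3.1]{CM}.

\section{Examples of Fastest Information Decay}

\begin{exam}[Bit Flips]\label{exam:flip}
Let $B$ consist of $n\geq1$ qubits, and let $\L(\rho)=\sum_{j=1}^n(\rho-X_j\rho X_j)$, where $X_j$ is the Pauli $X$ on qubit $j$. Then $Q_*=q=n$ and $s(\id/2^n,t)=nt$. Consider the parity states $\rho_\pm=(\id\pm Z^{\otimes n})/2^n$. They satisfy $\E(\rho_\pm)=\id/2^n$ and
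\[
\Phi^t(\rho_\pm)=\frac{\id\pm e^{-2nt}Z^{\otimes n}}{2^n},\qquad D\big(\Phi^t(\rho_\pm)\,\|\,\id/2^n\big)=g(nt)\ln2 .
\]
Hence parts (1) and (2) of Theorem \ref{thm:main} hold with equality for every $t$. So does part (3) for the state $\frac12\kb00\otimes\rho_++\frac12\kb11\otimes\rho_-$, whose mutual information at time $t$ is also $g(nt)\ln2$. This proves the optimality claim of the Theorem.

The index of $\E$ is $2^n$ here. The bound of \cite[Theorem 4.4]{LS}, with or without \eqref{eq:gaozhao}, therefore guarantees a constant fraction only for times exponentially small in $n$. Theorem \ref{thm:main} gives the exact worst case $g(nt)$.
\end{exam}

\begin{exam}[A Nearly Pure Reference State]
Take $n=1$ above, $\rho=\kb00$, $\sigma=\mathrm{diag}(1-\lambda,\lambda)$, and $t=y\lambda$ with $y>0$ fixed. As $\lambda\to0$, the weights of $|1\rangle$ in $\Phi^t(\rho)$ and $\Phi^t(\sigma)$ are asymptotic to $y\lambda$ and $(y+1)\lambda$, while $D(\rho\|\sigma)\sim\lambda$. Thus
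\[
\frac{D(\Phi^t(\rho)\|\Phi^t(\sigma))}{D(\rho\|\sigma)}\longrightarrow1-y\ln\Big(1+\frac1y\Big).
\]
In the same limit, part (2) with \eqref{eq:sbound} gives the lower bound $g(y)$. The time scale $\lambda/q$ in \eqref{eq:sbound} is therefore the correct one in general. For small $y$, the loss it allows exceeds the true loss only by a factor tending to $1/\ln2$.
\end{exam}

\subsection{Proof of Fragility at Bounded Generator Norm}\label{subsec:fragile}
We use a semigroup that resets the system to a pure state while a weak Hamiltonian slowly rotates it. The auxiliary qubit is nearly pure. It produces a large logarithm in the relative entropy, as in \cite[Example 3.1]{LS}, which here serves to isolate a quadratic form that we can compute.

\begin{proof}[Proof of Theorem \ref{thm:fragile}]
Let $|B|=N\geq2$ and $0<\nu\leq1/(2N)$. Put $H=\nu\,\mathrm{diag}(0,1,\dots,N-1)$, $v=N^{-1/2}(1,\dots,1)$ and $v_r=e^{-irH}v$. Define
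\[
\L(Y)=i[H,Y]+Y-\tr(Y)\kb vv .
\]
The jump operators are $\kb vj$, so $q=1$. Also $\|\L\|_\Diamond\leq2\|H\|_\infty+2\leq3$. Integration by parts shows that
\[
\sigma:=\int_0^\infty e^{-r}\kb{v_r}{v_r}\,dr
\]
is stationary. It is faithful because the functions $r\mapsto e^{-i\nu kr}$, $0\leq k<N$, are linearly independent. For traceless $Y$ we have $\Phi^t(Y)=e^{-t}e^{-itH}Ye^{itH}$. Hence $\E(Y)=\tr(Y)\sigma$ for all $Y$, and $\sigma$ is the only stationary density.

Let $w$ be a unit vector orthogonal to $v$, and let $Y=\kb vw$. For $\theta>0$, put $\tau_\theta=\mathrm{diag}(1,\theta)/(1+\theta)$. For small $\zeta>0$,
\[
\rho=\tau_\theta\otimes\sigma+\zeta\big(\kb01\otimes Y+\kb10\otimes Y^\dagger\big)
\]
is a density with $\E(\rho)=\tau_\theta\otimes\sigma$. Its marginals are $\tau_\theta$ and $\sigma$ at all times, so the two ratios in the Theorem agree. Write $Y_t=\Phi^t(Y)$, and let $\sigma_i$ be the eigenvalues of $\sigma$. By \eqref{eq:second},
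\[
\lim_{\zeta\to0}\frac{D(\Phi^t(\rho)\|\E(\rho))}{\zeta^2}=(1+\theta)\sum_{i,j}|(Y_t)_{ij}|^2\,\frac{\ln\sigma_i-\ln(\theta\sigma_j)}{\sigma_i-\theta\sigma_j}.
\]
After division by $\ln(1/\theta)$, the right side converges as $\theta\to0$ to
\[
\tr(Y_t^\dagger\sigma^{-1}Y_t)=e^{-2t}K_\nu(t),\qquad K_\nu(t):=\langle v_t|\sigma^{-1}|v_t\rangle .
\]
The same calculation holds at time $0$. The ratio in the Theorem can thus be made arbitrarily close to $e^{-2t}K_\nu(t)/K_\nu(0)$.

By the Cauchy--Schwarz inequality,
\[
K_\nu(t)=\sup_{z\neq0}\frac{|\langle z|v_t\rangle|^2}{\langle z|\sigma|z\rangle}=\sup_{p\neq0}\frac{|p(t)|^2}{\int_0^\infty e^{-r}|p(r)|^2dr},
\]
where $p$ ranges over the span of $e^{-i\nu kr}$, $0\leq k<N$. Another basis of this span consists of the functions $((1-e^{-i\nu r})/(i\nu))^k$. As $\nu\to0$ they converge pointwise to $r^k$, and they are bounded in modulus by $r^k$. By dominated convergence, their Gram matrix in $L^2(e^{-r}dr)$ converges to the invertible Gram matrix of the monomials. Hence the supremum converges to the same supremum over polynomials of degree less than $N$:
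\[
\lim_{\nu\to0}K_\nu(t)=\sum_{k=0}^{N-1}\ell_k(t)^2 .
\]
Here $\ell_k$ are the Laguerre polynomials, which are orthonormal in $L^2(e^{-r}dr)$. They satisfy $\ell_k(0)=1$, while $\ell_k(t)=O(k^{-1/4})$ for each fixed $t>0$ by Fej\'er's formula \cite[Theorem 8.22.1]{Szego}. Therefore $\lim_{\nu\to0}K_\nu(t)/K_\nu(0)=O(N^{-1/2})$. Choose $N$ large, and then $\nu$, $\theta$ and $\zeta$ small, in that order.
\end{proof}

In this construction, the identity $\tr(\sigma^{-1}\L(\sigma))=0$ gives $Q_*=\langle v|\sigma^{-1}|v\rangle=N$. The relative jump rate thus detects the fast decay that the diamond norm misses.

\section{Sharp Decay Converse Bounds}

The main result of this Section is Theorem \ref{thm:general}. Its proof has three steps.
\begin{itemize}
\item A weighted comparison between the testing advantages of two pairs of states implies a sharp comparison between their relative entropies.
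\item Over a short time, additional noise converts any semigroup into a mixture of the identity and a channel fixing $\sigma$. This gives a differential inequality for the testing advantage.
\item Integrating that inequality gives the weighted comparison needed in the first step.
\end{itemize}

\subsection{From Testing Advantage to Relative Entropy}
For $\delta\in[0,1]$, define
\begin{equation}\label{eq:cdef}
c(\delta):=1-h_2\Big(\frac{1-\delta}{2}\Big)=\frac{\varphi(1+\delta)+\varphi(1-\delta)}{2\ln2}=\frac1{\ln2}\sum_{n\geq1}\frac{\delta^{2n}}{2n(2n-1)},
\end{equation}
so that $g(s)=c(e^{-2s})$. In the next Lemma, the product inequality in (a) is a known consequence of the convexity behind Mrs.\ Gerber's lemma \cite{WZ}, and (b) is the scalar form of \eqref{eq:gaozhao}.

\begin{lemma}\label{lem:scalar}
Let $\delta,r,\kappa\in[0,1]$ and $\alpha\geq0$. Then
\begin{enumerate}
\item[(a)] $\delta^2/(2\ln2)\leq c(\delta)\leq\delta^2$ and $c(\delta r)\geq c(\delta)c(r)$;
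\item[(b)] $\varphi(1+\kappa(\alpha-1))\geq\varphi(1-\kappa)\varphi(\alpha)$;
\item[(c)] $\varphi\big(\frac{1-\delta}{1+\delta}\big)\geq c(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients of the series \eqref{eq:cdef} are non-negative and sum to $c(1)=1$, which gives the two bounds in (a). Any power series $F$ with such coefficients satisfies $F(\delta r)\geq F(\delta)F(r)$. This is Chebyshev's sum inequality, since $\delta^n$ and $r^n$ are both non-increasing in $n$. Part (a) follows.

The series $\varphi(1-y)=\sum_{n\geq2}y^n/(n(n-1))$ is of the same kind. This gives (b) for $\alpha\leq1$, and shows that $\varphi(1-\kappa)\leq\kappa^2$. For $\alpha\geq1$, both sides of (b) vanish to first order at $\alpha=1$, and their second derivatives satisfy
\[
\frac{\kappa^2}{1+\kappa(\alpha-1)}\geq\frac{\kappa^2}{\alpha}\geq\frac{\varphi(1-\kappa)}{\alpha}.
\]

In (c), the left side minus the right side vanishes at $\delta=0$ and at $\delta=1$. Its derivative is
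\[
\Big(\frac{2}{(1+\delta)^2}-\frac1{2\ln2}\Big)\ln\frac{1+\delta}{1-\delta},
\]
which is first positive and then negative on $(0,1)$. The difference is therefore non-negative.
\end{proof}

We will apply the inverse of a bit flip channel to a profile. This can produce negative values, so we need two-point inequalities that allow negative inputs.

\begin{lemma}\label{lem:twopoint}
Let $\epsilon\in(0,1/2)$, $\delta=1-2\epsilon$, $c=c(\delta)$, and
\[
\mu:=\epsilon\ln(2-2\epsilon)+(1-\epsilon)\ln(2\epsilon).
\]
Let $a,b\in\RR$ be such that $y_1=(1-\epsilon)a+\epsilon b$ and $y_2=\epsilon a+(1-\epsilon)b$ are non-negative, and put $W=\varphi(y_1)+\varphi(y_2)$. Then
\begin{enumerate}
\item[(i)] $W\geq c\,(\varphi(a)+\varphi(b))$ if $a,b\geq0$;
\item[(ii)] $W\geq c\,(\varphi(a)+\varphi(0))+\mu b$ if $a\geq0$;
\item[(iii)] $W\geq2c\,\varphi(0)+\mu(a+b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
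(i) Write $\{a,b\}=\{m(1+r),m(1-r)\}$ with $m\geq0$ and $r\in[0,1]$. Direct expansion gives
\[
\varphi(a)+\varphi(b)=2\varphi(m)+2m\,c(r)\ln2,\qquad W=2\varphi(m)+2m\,c(\delta r)\ln2 .
\]
Now use Lemma \ref{lem:scalar}(a), $\varphi(m)\geq0$ and $c\leq1$.

(ii) For $y\geq0$ and $\psi\in\RR$ we have
\begin{equation}\label{eq:young}
\varphi(y)\geq y\psi-e^\psi+1 .
\end{equation}
Given $\tau\in\RR$, apply this to $y_1$ with $\psi_1=\ln(2-2\epsilon)+(1-\epsilon)\tau$, and to $y_2$ with $\psi_2=\ln(2\epsilon)-\epsilon\tau$. Since $(1-\epsilon)\psi_1+\epsilon\psi_2=c\ln2+\delta\tau$ and $\epsilon\psi_1+(1-\epsilon)\psi_2=\mu$, we obtain
\[
W\geq a(c\ln2+\delta\tau)+\mu b-2M(\tau),
\]
where
\[
M(\tau):=(1-\epsilon)e^{(1-\epsilon)\tau}+\epsilon e^{-\epsilon\tau}-1 .
\]
Put $\alpha=a/2$, so that $\varphi(a)+\varphi(0)=2\varphi(\alpha)+a\ln2$. It suffices to prove
\begin{equation}\label{eq:legendre}
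F(\alpha):=\sup_{\tau\in\RR}\big(\alpha\delta\tau-M(\tau)\big)\geq c\,\varphi(\alpha)\qquad(\alpha\geq0).
\end{equation}

The derivative $M'(\tau)=(1-\epsilon)^2e^{(1-\epsilon)\tau}-\epsilon^2e^{-\epsilon\tau}$ is an increasing diffeomorphism of $\RR$. The supremum is attained at the solution $\tau$ of $M'(\tau)=\alpha\delta$, and then $F'(\alpha)=\delta\tau$ and $F''(\alpha)=\delta^2/M''(\tau)$. Since $M(0)=0$ and $M'(0)=\delta$, we have $F(1)=F'(1)=0$.

For $\alpha\geq0$, the inequality $M'(\tau)\geq0$ says that $e^{-\tau}\leq((1-\epsilon)/\epsilon)^2$. As $2\epsilon<1$, this implies $e^{-\epsilon\tau}\leq(1-\epsilon)/\epsilon$. With $\kappa:=\delta/(1-\epsilon)\in(0,1)$, it follows that
\begin{align*}
M''(\tau)&=(1-\epsilon)M'(\tau)+\epsilon^2e^{-\epsilon\tau}\\
&\leq(1-\epsilon)(\alpha\delta+\epsilon)=(1-\epsilon)^2\big(1+\kappa(\alpha-1)\big).
\end{align*}
Thus $F''(\alpha)\geq\kappa^2/(1+\kappa(\alpha-1))$. Integrating twice from $\alpha=1$ gives $F(\alpha)\geq\varphi(1+\kappa(\alpha-1))$. Because $1-\kappa=(1-\delta)/(1+\delta)$, Lemma \ref{lem:scalar}(b) and (c) now give \eqref{eq:legendre}.

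(iii) By the weighted arithmetic-geometric mean inequality and Lemma \ref{lem:scalar}(a),
\[
e^\mu=2(1-\epsilon)^\epsilon\epsilon^{1-\epsilon}\leq4\epsilon(1-\epsilon)=1-\delta^2\leq1-c .
\]
Hence \eqref{eq:young} gives $\varphi(y)\geq\mu y+c$. Sum this over $y_1$ and $y_2$, noting that $y_1+y_2=a+b$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(\rho,\sigma)$ and $(\tilde\rho,\tilde\sigma)$ be pairs of densities with finite relative entropy, and with testing advantages $u$ and $\tilde u$. Let $\epsilon\in(0,1/2)$, and assume that
\begin{equation}\label{eq:weighted}
(1-\epsilon)\tilde u(x)+\epsilon\tilde u(1-x)\geq(1-2\epsilon)u(x)\qquad\text{for all }x\in[0,1].
\end{equation}
Then $D(\tilde\rho\|\tilde\sigma)\geq(1-h_2(\epsilon))D(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Let $\delta,c,\mu$ be as in Lemma \ref{lem:twopoint}, and let $f,\tilde f$ be the two profiles. Define
\[
p(x):=\frac{(1-\epsilon)\tilde f(x)-\epsilon\tilde f(1-x)}{\delta}.
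\]
Then $p$ is bounded and non-increasing, and $\tilde f(x)=(1-\epsilon)p(x)+\epsilon p(1-x)$. Its primitive is concave, and by \eqref{eq:weighted} it satisfies
\[
P(x):=\int_0^xp=x+\frac{(1-\epsilon)\tilde u(x)+\epsilon\tilde u(1-x)}{\delta}\geq\int_0^xf .
\]

We next remove the negative values of $p$. Since $P(0)=0$ and $P(1)=1$, there is a smallest $x_0\in(0,1]$ with $P(x_0)=1$. By concavity, $p\geq0$ on $(0,x_0)$ and $P\geq1$ on $[x_0,1]$. Let $\hat f$ equal $p$ on $(0,x_0)$ and $0$ elsewhere. Then $\hat f$ is non-negative and non-increasing, and
\[
\int_0^x\hat f=\min\{P(x),1\}\geq\int_0^xf,
\]
with equality at $x=1$. By the Hardy--Littlewood--P\'olya inequality, $\int_0^1\varphi(\hat f)\geq\int_0^1\varphi(f)$. The remainder $z:=p-\hat f$ has integral zero.

For $x\in(0,1/2)$, apply Lemma \ref{lem:twopoint} with $a=p(x)$ and $b=p(1-x)$, so that $y_1=\tilde f(x)$ and $y_2=\tilde f(1-x)$. Use (i) if $1-x<x_0$, use (ii) if $x<x_0\leq1-x$, and use (iii) if $x_0\leq x$. In each case the conclusion reads
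\begin{multline*}
\varphi(\tilde f(x))+\varphi(\tilde f(1-x))\\
\geq c\big(\varphi(\hat f(x))+\varphi(\hat f(1-x))\big)+\mu\big(z(x)+z(1-x)\big).
\end{multline*}
The last term integrates to zero over $(0,1/2)$. Hence
\[
\int_0^1\varphi(\tilde f)\geq c\int_0^1\varphi(\hat f)\geq c\int_0^1\varphi(f),
\]
and Proposition \ref{prop:profile} finishes the proof.
\end{proof}

\subsection{The General Converse Bound}
The idea of adding a second Lindbladian to reach a simpler evolution comes from \cite[Lemma 4.2]{LS}. There the target is replacement by $\E$, which costs a factor of the index. We ask only that the combined noise jump at a constant rate and fix the current reference state, as in the uniformization of a classical Markov chain. This can be done at any rate above $Q(\sigma)$.

\begin{lemma}\label{lem:step}
Let $\rho\leq C\sigma$ be densities, let $Q(\sigma)<R<\infty$, and write $u_\tau:=u_{\Phi^\tau(\rho),\Phi^\tau(\sigma)}$. Then for each $x\in[0,1]$, as $\tau\downarrow0$,
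\[
u_\tau(x)\geq u_0(x)-R\tau\big(u_0(x)+u_0(1-x)\big)-O(\tau^2).
\]
\end{lemma}

\begin{proof}
The operators $\Gamma':=R\id-\Gamma$ and $R\sigma-\J(\sigma)$ are positive, and $\tr(R\sigma-\J(\sigma))=\tr(\Gamma'\sigma)>0$. Hence
\[
\J'(Y):=\frac{\tr(\Gamma'Y)}{\tr(\Gamma'\sigma)}\big(R\sigma-\J(\sigma)\big)
\]
is completely positive, with $(\J')^\dagger(\id)=\Gamma'$ and $\J'(\sigma)=R\sigma-\J(\sigma)$. It follows that $\Psi:=(\J+\J')/R$ is a channel with $\Psi(\sigma)=\sigma$. It also follows that
\[
-\M(Y):=i[H,Y]+\J'(Y)-\tfrac12(\Gamma'Y+Y\Gamma')
\]
defines a Lindbladian $\M$. By construction $\L+\M=R(\Id-\Psi)$, so
\[
e^{-\tau\M}\Phi^\tau=(1-R\tau)\Id+R\tau\Psi+O(\tau^2).
\]

Let $T$ be a test that attains $u_0(x)$. Then $T_\tau:=(e^{-\tau\M})^\dagger(T)$ is a test, and $\tr T_\tau\Phi^\tau(\sigma)=x+O(\tau^2)$. By \eqref{eq:reflect},
\[
\tr T_\tau\Phi^\tau(\rho-\sigma)\geq(1-R\tau)u_0(x)-R\tau\,u_0(1-x)-O(\tau^2).
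\]
Since $\Phi^\tau(\rho)\leq C\Phi^\tau(\sigma)$, we may apply \eqref{eq:lipschitz} to $T_\tau$, which gives the claim.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\Phi^t$ be a finite-dimensional quantum Markov semigroup, and let $\sigma$ be a density. Suppose that $R:[0,t]\to[0,\infty)$ is continuous and that $Q(\Phi^r(\sigma))\leq R(r)$ for all $r\in[0,t]$. Then for every density $\rho$,
\[
D(\Phi^t(\rho)\|\Phi^t(\sigma))\geq g\Big(\int_0^tR(r)\,dr\Big)D(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
We may assume $t>0$. By adding a small constant to $R$ and using the continuity of $g$, we may also assume $Q(\Phi^r(\sigma))<R(r)$ throughout. Write $S(r)=\int_0^rR$.

First suppose that $\rho\leq C\sigma$ for some $C$. The same relation then holds at all times. Let $u_r$ be the testing advantage at time $r$, and fix $x\in[0,1]$. Applying \eqref{eq:lipschitz} at one time to an optimal test for another time shows that $r\mapsto u_r(x)$ is continuous. Consider
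\[
w(r):=\big(e^{2S(r)}+1\big)u_r(x)+\big(e^{2S(r)}-1\big)u_r(1-x),
\]
and put $U(r)=u_r(x)+u_r(1-x)$. By Lemma \ref{lem:step} at time $r$, the lower right Dini derivatives of $u_r(x)$ and $u_r(1-x)$ are both at least $-R(r)U(r)$. The two coefficients in $w$ are non-negative and sum to $2e^{2S(r)}$, and each has derivative $2R(r)e^{2S(r)}$. Hence the lower right Dini derivative of $w$ is at least
\[
2R(r)e^{2S(r)}U(r)-2e^{2S(r)}R(r)U(r)=0 .
\]
Being continuous, $w$ is non-decreasing, so $w(t)\geq w(0)=2u_0(x)$. After multiplication by $e^{-2S(t)}/2$, this is \eqref{eq:weighted} with $u=u_0$, $\tilde u=u_t$ and $\epsilon=(1-e^{-2S(t)})/2$. Lemma \ref{lem:transfer} gives the Theorem in this case.

Now suppose that $\supp\rho\not\subseteq\supp\sigma$. Let $\rho_r=e^{-rG}\Phi^r(\rho)e^{-rG^\dagger}$, and define $\sigma_r$ in the same way. By \eqref{eq:nojump}, $\rho_t\geq\rho$ and $\frac{d}{dr}\sigma_r\leq R(r)\sigma_r$. The latter gives $\sigma_t\leq e^{S(t)}\sigma$. Thus $\supp\rho_t\not\subseteq\supp\sigma_t$. As $e^{tG}$ is invertible, both sides of the claimed inequality are infinite.
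\end{proof}

\subsection{Converse Bounds for Decay to Equilibrium}\label{subsec:cmlsi}
For a stationary reference state, $R$ can be taken constant. We show that one constant serves all stationary states, with any auxiliary system. The commutation argument in the proof is the usual one for fixed point algebras \cite{Frigerio}.

\begin{lemma}\label{lem:stationary}
Let $\sigma_*$ be a stationary density on $B$ with maximal support. Then $Q(\sigma)\leq Q(\sigma_*)<\infty$ for every $A$ and every stationary density $\sigma$ on $A\otimes B$. In particular, $Q(\sigma_*)=Q_*$ for every such $\sigma_*$.
\end{lemma}

\begin{proof}
Let $V=\supp\sigma_*$, and let $\Pi$ project onto $V^\perp$. Stationarity says that $\J(\sigma_*)+G\sigma_*+\sigma_*G^\dagger=0$. Multiplying by $\Pi$ on both sides gives $\Pi\J(\sigma_*)\Pi=0$. Hence $L_jV\subseteq V$ for all $j$, and $Q(\sigma_*)<\infty$. Multiplying by $\Pi$ on the left alone then gives $GV\subseteq V$.

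The marginal $\sigma^B$ is stationary, so $\sigma$ is supported in $A\otimes V$. Restrict all operators to this invariant subspace, on which $\omega:=\id^A\otimes\sigma_*$ is invertible. Put
\[
X=\omega^{-1/2}\sigma\omega^{-1/2},\qquad K_j=\omega^{1/2}L_j^\dagger\omega^{-1/2},\qquad G'=\omega^{-1/2}G\omega^{1/2},
\]
and define
\[
\K(Y):=-\omega^{-1/2}\L(\omega^{1/2}Y\omega^{1/2})\omega^{-1/2}=\sum_jK_j^\dagger YK_j+G'Y+YG'^\dagger .
\]
Then $\K(\id)=\K(X)=0$, and $\tr\omega\K(Y)=0$ for all $Y$. Expanding both sides verifies that
\[
\K(X^2)-X\K(X)-\K(X)X+X\K(\id)X=\sum_j[X,K_j]^\dagger[X,K_j].
\]
The left side has zero trace against $\omega$, so $X$ commutes with every $K_j$. Since $X\geq0$, its square root commutes with every $K_j$ and $K_j^\dagger$. Also $\sum_jK_j^\dagger K_j=\omega^{-1/2}\J(\omega)\omega^{-1/2}\leq Q(\sigma_*)\id$. Therefore
\[
\omega^{-1/2}\J(\sigma)\omega^{-1/2}=\sum_jK_j^\dagger XK_j=X^{1/2}\Big(\sum_jK_j^\dagger K_j\Big)X^{1/2}\leq Q(\sigma_*)X,
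\]
which says that $\J(\sigma)\leq Q(\sigma_*)\sigma$. For the last claim, compare two densities of maximal support in both directions.
\end{proof}

\begin{lemma}\label{lem:rates}
The rates $q$ and $Q_*$ have the following properties.
\begin{enumerate}
\item[(a)] If a stationary density of maximal support commutes with $H$ and $\Gamma$, then $Q_*=q$.
\item[(b)] If the semigroup is KMS-symmetric and the $L_j$ are traceless, then $Q_*=q$.
\item[(c)] If the $L_j$ are traceless, then $q\leq2\|\L\|_\Diamond$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For such a density $\sigma$, stationarity gives $\J(\sigma)=\Gamma\sigma\leq q\sigma$.

(b) Suppose a map is written as $Y\mapsto\sum_jK_jYK_j^\dagger+G'Y+YG'^\dagger$ with traceless $K_j$. Compress its Choi matrix to the orthogonal complement of the maximally entangled vector. This removes the last two terms and leaves the first unchanged, so the first term is determined by the map. KMS symmetry with respect to $\sigma$ gives such an expression for $-\L$ with $K_j=\sigma^{1/2}L_j^\dagger\sigma^{-1/2}$. Hence
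\[
\J(\sigma)=\sum_jK_j\sigma K_j^\dagger=\sigma^{1/2}\Gamma\sigma^{1/2}\leq q\sigma .
\]

(c) Let $d=|B|$. The Haar average of $UYU^\dagger$ over unitaries $U$ is $\tr(Y)\id/d$, so
\[
\int\L^\dagger(U)U^\dagger\,dU=-G^\dagger-\frac{\tr G}{d}\id .
\]
The left side has norm at most $\|\L\|_\Diamond$. The Hermitian part of the right side is $(\Gamma+\tr(\Gamma)\id/d)/2\geq\Gamma/2$.
\end{proof}

Part (a) covers all unital semigroups. It also covers classical Markov chains, written with $H=0$ and jump operators proportional to $\kb yx$ for $x\neq y$, because $\Gamma$ and $\E(\id/|B|)$ are then diagonal.

\begin{proof}[Proof of Theorem \ref{thm:main}, part (1)]
Apply Theorem \ref{thm:general} on $A\otimes B$ with $\sigma=\E(\rho)$ and $R\equiv Q_*$, as permitted by Lemma \ref{lem:stationary}. The statement on unital and KMS-symmetric semigroups follows from Lemma \ref{lem:rates}.
\end{proof}

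\begin{rem}
The rate $Q_*$ is subadditive for independent semigroups on several systems. Indeed, the maps $\J$ and the operators $\Gamma$ add, and a product of stationary densities of maximal support again has maximal support. For $n$ copies of any semigroup, part (1) therefore holds with the factor $g(nQ_*t)$, where $Q_*$ is the rate of one copy.
\end{rem}

Under detailed balance, the time scale in part (1) is correct for each individual semigroup, up to a universal constant.

\begin{cor}\label{cor:gns}
Let $\L\neq0$ have GNS detailed balance, and let $\Lambda$ be its largest eigenvalue. Then for every $A$ and every $t\geq0$,
\[
\frac{e^{-8\Lambda t}}{2\ln2}\leq g(2\Lambda t)\leq\inf_{\rho\neq\E(\rho)}\frac{D(\Phi^t(\rho)\|\E(\rho))}{D(\rho\|\E(\rho))}\leq e^{-2\Lambda t},
\]
where the infimum is over densities on $A\otimes B$.
\end{cor}

\begin{proof}
Use the Lindblad form from \cite{CM} recalled in the Background. Then $\Gamma$ commutes with $\sigma$, so $Q_*=q$ by Lemma \ref{lem:rates}(a). With the traceless operators $L_j'=\sigma^{-1/4}L_j\sigma^{1/4}$, consider
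\[
\L'(Y):=\sigma^{-1/4}\L(\sigma^{1/4}Y\sigma^{1/4})\sigma^{-1/4}=\tfrac12(\Gamma Y+Y\Gamma)-\sum_jL_j'YL_j'^\dagger .
\]
By KMS symmetry, $\L'$ is self-adjoint for the Hilbert--Schmidt inner product. Its largest eigenvalue is $\Lambda$. Let $w$ be a unit vector, and put $Y_k=\kb wk$ for $k=1,\dots,d=|B|$. The jump terms cancel in the following sum because $\tr L_j'=0$:
\[
d\Lambda\geq\sum_k\tr Y_k^\dagger\L'(Y_k)=\tfrac12\big(d\langle w|\Gamma|w\rangle+\tr\Gamma\big).
\]
Thus $q\leq2\Lambda$, and the lower bounds follow from part (1) of Theorem \ref{thm:main} and Lemma \ref{lem:scalar}(a).

For the upper bound, note that $\Lambda>0$, and choose a Hermitian $X\neq0$ with $\L(X)=\Lambda X$. Then $\tr X=0$ and $\E(X)=0$. For $\rho=\sigma+\zeta X$, tensored with any density on $A$, the ratio tends to $e^{-2\Lambda t}$ as $\zeta\to0$ by \eqref{eq:second}.
\end{proof}

\subsection{Converse Bounds for General Pairs and Mutual Information}\label{subsec:moving}
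When the reference state moves, we need to control $Q$ along its trajectory.

\begin{lemma}\label{lem:faithful}
Let $\sigma\geq\lambda\id$ be a density with $\lambda>0$. Then $r\mapsto Q(\Phi^r(\sigma))$ is continuous, and $s(\sigma,t)\leq(e^{qt}-1)/\lambda$.
\end{lemma}

\begin{proof}
Since $G+G^\dagger=-\Gamma\geq-q\id$, every singular value of $e^{rG}$ is at least $e^{-qr/2}$. By \eqref{eq:nojump},
\[
\omega_r:=\Phi^r(\sigma)\geq e^{rG}\sigma e^{rG^\dagger}\geq\lambda e^{-qr}\id .
\]
Hence $Q(\omega_r)=\max\{q,\|\omega_r^{-1/2}\J(\omega_r)\omega_r^{-1/2}\|_\infty\}$ is continuous. The positive operator $\J(\omega_r)$ has trace at most $q$, so $\J(\omega_r)\leq q\id$ and $Q(\omega_r)\leq qe^{qr}/\lambda$. Integrate over $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (2) and (3)]
For part (2), let $\Pi$ project onto $\ker\sigma$, let $\lambda$ be the smallest non-zero eigenvalue of $\sigma$, and put $Z=1+\lambda\tr\Pi$. Define
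\[
\hat\rho=\frac{\rho+\lambda\Pi}{Z},\qquad\hat\sigma=\frac{\sigma+\lambda\Pi}{Z}.
\]
Then $\hat\sigma\geq(\lambda/Z)\id$, so Lemma \ref{lem:faithful} gives \eqref{eq:sbound}. Both $\rho$ and $\sigma$ are supported orthogonally to $\Pi$, so $D(\hat\rho\|\hat\sigma)=D(\rho\|\sigma)/Z$. By joint convexity of relative entropy and Theorem \ref{thm:general} with $R(r)=Q(\Phi^r(\hat\sigma))$,
\[
\frac1ZD(\Phi^t(\rho)\|\Phi^t(\sigma))\geq D(\Phi^t(\hat\rho)\|\Phi^t(\hat\sigma))\geq g\big(s(\sigma,t)\big)\frac1ZD(\rho\|\sigma).
\]

For part (3), take $\sigma=\rho^A\otimes\rho^B$, so that $I[A:B](\Phi^t(\rho))=D(\Phi^t(\rho)\|\Phi^t(\sigma))$. Define $\Pi$, $\lambda$ and $Z$ from $\rho^B$ instead of $\sigma$, and repeat the argument, adding $\lambda\rho^A\otimes\Pi$ to both states. The new reference state is $\rho^A\otimes\omega$ with $\omega=(\rho^B+\lambda\Pi)/Z$. Since $Q(\rho^A\otimes\Phi^r(\omega))\leq Q(\Phi^r(\omega))$, Theorem \ref{thm:general} applies with $R(r)=Q(\Phi^r(\omega))$, whose integral is $s(\rho^B,t)$.
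\end{proof}

\subsection{A Single Step of Noise}
Lemma \ref{lem:transfer} also applies to maps that do not belong to a semigroup.

\begin{prop}
Let $\Psi$ be positive and trace-preserving with $\Psi(\sigma)=\sigma$, and let $\epsilon\in(0,1/2)$. Then for every density $\rho$ with $D(\rho\|\sigma)<\infty$,
\[
D\big((1-\epsilon)\rho+\epsilon\Psi(\rho)\,\|\,\sigma\big)\geq(1-h_2(\epsilon))\,D(\rho\|\sigma).
\]
\end{prop}

\begin{proof}
Let $u$ and $\tilde u$ be the testing advantages before and after the step. Using an optimal test for $u(x)$ in \eqref{eq:reflect} gives $\tilde u(x)\geq(1-\epsilon)u(x)-\epsilon u(1-x)$. Add $1-\epsilon$ times this inequality at $x$ to $\epsilon$ times the same inequality at $1-x$. The result is \eqref{eq:weighted}.
\end{proof}

Equality holds when $\Psi$ flips a qubit, $\rho=\kb00$ and $\sigma=\id/2$.

The function $g$ is optimal over all semigroups, but particular semigroups can obey better bounds, as \eqref{eq:gaozhao} shows for replacement noise. Our rate $Q(\sigma)$ also records only the larger of two quantities, the rate of jumps out of a state and the rate at which jumps feed $\sigma$. We do not know the optimal converse as a function of the two separately.

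\end{document}
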